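# Calibrated Inference via Implicit Regularization: Wasserstein, Bayes and a Square-Root Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian variational distribution can be trained on the expected loss alone, leaving all regularization to the optimizer. In overparametrized linear regression, the result shares two properties with the Bayesian posterior: it minimizes a divergence to the prior, and its variance equals its expected squared error. It is nevertheless a different distribution. We ask which other implicit biases have these properties. Calibration, symmetry and locality force training to be gradient flow preconditioned by a function $m$ of the covariance. For $m$ continuous at zero, we prove that training is exactly Bayesian if and only if $\int_0^1 du/m(u)=\infty$. Otherwise, it is generalized variational inference if and only if $m^2$ is affine. We then classify, without reference to an optimizer, all continuous update rules for Gaussians that are coherent, calibrated and equivariant under rigid motions. They form a closed interval whose endpoints are Bayes' rule and the Wasserstein projection. Exactly three are also scale equivariant: the two endpoints and a square-root rule.

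## 1 Introduction

An overparametrized model fits its training data in many ways, and the optimizer decides which fit is returned [3]. Wenger, Coker, Marusic and Cunningham [1] use this effect for uncertainty quantification. Their method, Implicit Bias Variational Inference (IBVI), initializes a Gaussian over the weights at the prior and minimizes the expected loss. For linear regression, they show that it selects the zero-loss distribution nearest to the prior in 2-Wasserstein distance. They also show that it is exactly calibrated on noise-free data drawn from the prior.

This combination is unexpected. Like Bayesian conditioning, the Wasserstein projection reports its own error correctly and gives the same answer whether constraints are imposed together or in stages. Yet the two rules disagree. Is IBVI an isolated alternative to Bayes' rule, or does every reasonable optimizer define one?

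In this work, we determine all the alternatives. Write $\Sigma_0$ for the prior covariance, and let the columns of $Z$ be an orthonormal basis of the unobserved directions. Among rules that do not depend on the unit of the weights, the remaining covariance must be

$$(Z^\top \Sigma_0^{\,s} Z)^{1/s},\qquad s\in\{1,\,-\tfrac12,\,-1\}.$$

Here $s=1$ is IBVI and $s=-1$ is Bayes' rule. To our knowledge, $s=-\frac12$ has not been considered as an update rule before. Optimizers are similarly constrained. For $\alpha\ge0$, gradient flow preconditioned by $\Sigma^\alpha$ has an implicit regularizer exactly when

$$\alpha\in\{0,\tfrac12\}\cup[1,\infty).$$

**Contributions** We identify the invariant, local training geometries that preserve calibration (Proposition 1). We determine which of them reach the Bayesian posterior (Theorem 1) and which perform generalized variational inference for any regularizer at all (Theorem 2). We then classify all coherent and calibrated update rules under symmetry and continuity assumptions (Theorem 3). Finally, we give a sharp bound on the excess error of each rule (Proposition 2).

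## 2 Background

Consider a linear model $f_w(x)=x^\top w$ with $w\in\mathbb R^P$ and $P\ge3$. A dataset consists of inputs $X\in\mathbb R^{N\times P}$ of rank $N<P$ and labels $y\in\mathbb R^N$. We write

$$H=X^\top X,\qquad V=\operatorname{null}(X),\qquad A=\{w:Xw=y\},$$

and let $w_*$ denote any point of $A$.

**Training via the Expected Loss** The expected squared loss of $q=\mathcal N(\mu,\Sigma)$ is

$$\bar\ell(q)=\tfrac12\|y-X\mu\|^2+\tfrac12\operatorname{tr}(H\Sigma).$$

It vanishes exactly when $q$ is concentrated on $A$. IBVI sets $\Sigma=SS^\top$ and runs gradient descent on $(\mu,S)$ from the prior $p=\mathcal N(\mu_0,\Sigma_0)$. When discussing training, we assume $\Sigma_0\succ0$.

**Generalized Variational Inference** Following [1, 5], we say that a training procedure *performs generalized VI* if there is a function $D$ such that, for every prior and dataset, its limit $q_\infty$ is the unique solution of

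$$\min_{q\text{ Gaussian}} D(q,p)\quad\text{subject to}\quad\bar\ell(q)=0.\tag{1}$$

We impose no conditions on $D$. For IBVI, $D$ is the squared 2-Wasserstein distance [1, Theorem 1].

**Calibration** Training is *calibrated* if, for every prior and every $X$, the labels $y=Xw_*$ with $w_*\sim p$ give

$$\mathbb E\big[(w_*-\mu_t)(w_*-\mu_t)^\top\big]=\Sigma_t\tag{2}$$

at all times $t$. Equivalently, the predictive variance at every test input equals the expected squared error there. IBVI is calibrated [1, Section S1.1.2].

## 3 Calibrated Inference via Implicit Regularization

We first introduce the update rules and training dynamics that appear in our results.

### 3.1 A Path from Wasserstein to Bayes

For a covariance $\Sigma$, define positive definite operators on its range by

$$Q_\tau(\Sigma)=(\Sigma+\tau^2I)^{1/2}+\tau I\quad(\tau\in\mathbb R),\qquad Q_{\infty}(\Sigma)=I,\qquad Q_{-\infty}(\Sigma)=\Sigma .$$

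Up to scalar factors, the last two are the limits of the first as $\tau\to\pm\infty$.

Let $p=\mathcal N(\mu,\Sigma)$, and let $A$ be an affine subspace of its support. Draw $w\sim p$ and move it to the nearest point of $A$ in the norm $\|v\|_\tau^2=v^\top Q_\tau(\Sigma)^{-1}v$. We call the resulting distribution $U_\tau(p,A)$. For $\Sigma\succ0$ and $Q=Q_\tau(\Sigma)$,

$$U_\tau(p,A)=\mathcal N\big(w_*+\Pi(\mu-w_*),\ \Pi\Sigma\Pi^\top\big),\qquad \Pi=I-QX^\top(XQX^\top)^{-1}X.\tag{3}$$

Thus $U_\infty$ is the limit of IBVI, and $U_{-\infty}$ is the noise-free Bayesian posterior $p(\,\cdot\mid Xw=y)$. We call $U_0$ the *square-root rule*.

Each $U_\tau$ uniquely solves (1) when $D$ is the squared 2-Wasserstein distance for $\|\cdot\|_\tau$. Indeed, a coupling must move almost every $w$ by at least its distance to $A$, and only the nearest-point map attains this bound. In particular, $U_\tau$ is the limit of IBVI run in the coordinates $Q_\tau(\Sigma_0)^{-1/2}w$.

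### 3.2 Parametrization and Calibration

A *geometry* is a $C^1$ Riemannian metric on the nondegenerate Gaussians. Gradient flow in any smooth coordinate system is the gradient flow of $\bar\ell$ in some geometry. So are natural gradient flow and IBVI with a square factor $S$.

We call a geometry *invariant* if it is preserved by translations and orthogonal maps of the weights. We call it *local* if, for diagonal $\Sigma$ and the single training input $e_i$, the velocity of $\mu_i$ does not depend on the variances of the other weights. The geometry of IBVI has both properties.

**Proposition 1** (Calibrated Geometries). *The invariant, local, calibrated geometries are exactly those whose gradient flow is*

$$\dot\mu=-m(\Sigma)H(\mu-w_*),\qquad \dot\Sigma=-m(\Sigma)H\Sigma-\Sigma Hm(\Sigma)\tag{4}$$

*for a $C^1$ function $m:(0,\infty)\to(0,\infty)$, applied to the eigenvalues of $\Sigma$.*

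*Proof.* See Section S1.1.

Equation (4) is IBVI with both $\nabla_\mu\bar\ell$ and $\nabla_S\bar\ell$ multiplied by $m(\Sigma)$. The implicit bias of general covariance parametrizations is left open in [1, Section 3.3]. Proposition 1 isolates the invariant, local ones that retain the guarantee (2).

### 3.3 Related Work

Two instances of (4) are well understood. The case $m=1$ is IBVI [1], whose stability under sampled gradients is studied in [2]. The case $m(u)=u$ is deterministic ensemble Kalman inversion [7], which Bungert and Wacker [8] solve in closed form. Theorems 1 and 2 contain these limits as special cases and do not require a closed-form solution. The covariance part of (4) belongs to the kernel metrics of Hiai and Petz [9], a subfamily of which was recently used for optimization [10]. For point estimates, implicit regularizers have been derived from mirror descent [3, 11] and shown not to exist in certain ReLU models [12]. That linear iterations transport Gaussians to calibrated Gaussians is due to Cockayne et al. [6].

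Coherence is the organizing principle of general Bayesian updating [4]. Csiszár [13] axiomatized projections of vectors onto affine constraints. Cripps [14] showed that order-independent updates on finite state spaces are, under further axioms, reparametrizations of Bayes' rule. Jorgensen and Marzouk [15] characterize the ensemble Kalman update among maps that condition exactly, whereas we allow non-Bayesian outputs. Moving probability to the nearest admissible point is Lewis's imaging [16]. Our use of projective geometry to recover an inner product follows Kakutani and Mackey [17], and Noor and Yang [18] apply the same classical tool to a different updating problem.

## 4 Theoretical Analysis

We begin with the dynamics (4), under one additional assumption.

**Assumption 1.** The function $m$ extends continuously to $[0,\infty)$. The value $m(0)=0$ is allowed.

### 4.1 Exact Bayesian Inference

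**Theorem 1** (When the Implicit Bias Is Bayesian). *Under Assumption 1, the flow (4) exists for all $t\ge0$ and converges to a Gaussian $q_\infty$ with zero expected loss. If $\Sigma_0V\subseteq V$, then $q_\infty$ is the Bayesian posterior. Otherwise, the following are equivalent:*

1. *$q_\infty=p(\,\cdot\mid Xw=y)$;*
2. *$\int_0^1 du/m(u)=\infty$;*
3. *$\int_0^\infty\operatorname{tr}(X\Sigma_tX^\top)\,dt=\infty$.*

*Proof.* See Section S1.2.

Whether training is Bayesian therefore depends only on how it treats nearly collapsed directions. The function $m$ can be changed freely outside any neighborhood of zero without affecting the answer. The third condition is a speed limit: unless $\Sigma_0V\subseteq V$, a flow whose loss decays like $t^{-1-\epsilon}$ or faster misses the posterior.

### 4.2 Generalized Variational Inference

**Theorem 2** (When the Implicit Bias Is Variational). *Under Assumption 1, exactly one of the following holds.*

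- *(a) $\int_0^1du/m(u)=\infty$. Then $q_\infty=U_{-\infty}(p,A)$.*
- *(b) $m(u)\propto\sqrt{u+\tau^2}$ for some $\tau\in[0,\infty)$, or $m$ is constant and we set $\tau=\infty$. Then $q_\infty=U_\tau(p,A)$.*
- *(c) For every $N$ with $2\le N<P$, there are a prior and two datasets of size $N$ with the same set $A$ but different limits.*

*Consequently, (4) performs generalized VI if and only if the integral diverges or $m^2$ is affine.*

*Proof.* See Section S1.3.

In case (c), the two datasets define the same problem (1), so no choice of $D$ can explain both limits. For $m(u)=u^\alpha$, Theorem 2 gives the exponents listed in the introduction. It also distinguishes between forms of damping. The preconditioner $(\Sigma+\epsilon I)^{1/2}$ has an implicit regularizer, while $\Sigma^{1/2}+\epsilon I$ and $\Sigma+\epsilon I$ have none.

### 4.3 Coherent and Calibrated Update Rules

The family $U_\tau$ is not specific to gradient flows. An *update rule* $U$ takes a possibly degenerate Gaussian $p$ on $\mathbb R^P$ and a nonempty affine subspace $A\subseteq\operatorname{supp}p$, and returns a Gaussian concentrated on $A$. For $w\in\operatorname{supp}p$ and a linear subspace $V$ parallel to the support, define the error

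$$e_p(w,V)=w-\operatorname{mean}U(p,w+V).$$

We consider four axioms.

- **Equivariance.** $U$ commutes with translations and orthogonal maps.
- **Continuity.** For fixed $p$ and $\dim V$, the error is continuous in $(w,V)$.
- **Calibration.** For every $w'\in\operatorname{supp}p$, the covariance of $U(p,w'+V)$ equals $\mathbb E_{w\sim p}[e_p(w,V)e_p(w,V)^\top]$.
- **Coherence.** $U(U(p,A),A')=U(p,A')$ whenever $A'\subseteq\operatorname{supp}U(p,A)$.

As in (2), calibration includes the requirement that the covariance not depend on the labels. We do not assume that $U$ minimizes anything, that its mean is linear in the labels, or that it is continuous in the prior.

**Theorem 3** (Classification of Update Rules). *Let $P\ge3$. An update rule satisfies the four axioms if and only if it equals $U_\tau$ for some $\tau\in[-\infty,\infty]$, and this $\tau$ is unique. The rule also commutes with all dilations $w\mapsto sw$, $s>0$, if and only if $\tau\in\{-\infty,0,\infty\}$.*

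*Proof.* See Section S2.

The proof explains where the square root comes from. Coherence forces the rule to be a nearest-point projection for some inner product $Q^{-1}$. Symmetry forces this inner product to commute with the covariance after every possible update. This can happen only if $\Sigma$, $Q$ and $Q^2$ are linearly dependent, so $Q$ solves a quadratic equation.

### 4.4 The Cost of a Non-Bayesian Rule

All these rules are calibrated, so comparing their variances also compares their errors.

**Proposition 2** (Excess Error). *Let $v_\tau(x)$ be the variance of $f_w(x)$ under $U_\tau(p,A)$, and let $k$ be the condition number of $Q_\tau(\Sigma_0)^{-1}\Sigma_0$. Then*

$$v_{-\infty}(x)\le v_\tau(x)\le\frac{(1+k)^2}{4k}\,v_{-\infty}(x).$$

*For every $\Sigma_0\succ0$, the upper bound is attained by some dataset and some $x$ with $v_{-\infty}(x)>0$.*

*Proof.* See Section S3.

If $\Sigma_0$ has a large condition number $\kappa$, the worst-case factor is about $\kappa/4$ for IBVI and $\sqrt\kappa/4$ for the square-root rule.

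## 5 Example

Take $p=\mathcal N(0,\operatorname{diag}(1,100,1))$ and observe $w_1+w_2=y$. The table gives the limiting distribution of $w_1$ from (3), and the variance at the training input at time $t$.

| Rule | $m(u)$ | Mean of $w_1$ | Variance of $w_1$ | Training variance |
|---|---|---|---|---|
| IBVI | $1$ | $y/2$ | $101/4=25.25$ | $101e^{-4t}$ |
| Square root | $\sqrt u$ | $y/11$ | $200/121\approx1.65$ | $101/(1+11t)^2$ |
| Bayes | $u$ | $y/101$ | $100/101\approx0.99$ | $101/(1+202t)$ |

The last column follows from $S_t=e^{-tH}S_0$, $\Sigma_t^{-1/2}=\Sigma_0^{-1/2}+tH$ and $\Sigma_t^{-1}=\Sigma_0^{-1}+2tH$, respectively. IBVI raises the squared error of $w_1$ from $1$ to about $25$, and reports this correctly. The square-root rule removes most of that excess while its training variance still decays at an integrable rate.

**Limitations** Our results concern linear regression, and calibration refers to noise-free labels. Theorems 1 and 2 use exact gradients in continuous time. They do not cover parametrizations that break invariance, locality or calibration, such as triangular Cholesky factors. All rules $U_\tau$ agree on isotropic priors, and applying $m(\Sigma)$ to a dense covariance is more expensive than an IBVI step.

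## 6 Conclusion

We determined which implicit biases share the inferential properties of IBVI. Among the calibrated flows considered here, those that collapse the covariance slowly are exactly Bayesian. The faster ones have an implicit regularizer only if the preconditioner is constant or a damped square root. At the level of update rules, IBVI and Bayes' rule are the two ends of a single interval, and the square-root rule is its only other scale-free member. It remains to be seen whether structured approximations of that rule are useful in deep networks.

# Supplementary Material

## S1 Training Dynamics

Since $m$ is $C^1$, so is $\Sigma\mapsto m(\Sigma)$ on positive definite matrices [19, Section V.3]. Hence (4) has unique local solutions that depend continuously on the initial condition. Write $M_t=m(\Sigma_t)$ and let $\dot B=-MHB$ with $B_0=I$. Then

$$\mu_t-w_*=B_t(\mu_0-w_*),\qquad\Sigma_t=B_t\Sigma_0B_t^\top.\tag{S1}$$

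The matrix $B_t$ fixes $V$ pointwise and does not depend on $\mu_0$ or $y$.

Use orthonormal coordinates adapted to $V^\perp\oplus V$, so that $H=K\oplus0$ with $K\succ0$. Choose a block lower triangular factor $S_0$ of $\Sigma_0$. Because $B_t$ fixes $V$,

$$S_t=B_tS_0=\begin{pmatrix}F_t&0\\R_t&C^{1/2}\end{pmatrix},\qquad \dot F=-M_{11}KF,\qquad\dot R=-M_{21}KF.\tag{S2}$$

Here $C\succ0$ is constant, and $0\oplus C$ is the Bayesian posterior covariance. The blocks of $\Sigma_t$ are $\Sigma_{11}=FF^\top$, $\Sigma_{21}=RF^\top$ and $\Sigma_{22}=C+RR^\top$. Set $c=\lambda_{\min}(C)$ and $\Lambda=\operatorname{tr}\Sigma_0$.

**Lemma S1.** *Under Assumption 1, the flow exists for all $t\ge0$, satisfies $\Sigma_t\preceq\Lambda I$, and has $F_t\to0$. If $g'=1/m$, then*

$$2\int_{t_1}^{t_2}\operatorname{tr}(H\Sigma_t)\,dt=\operatorname{tr}g(\Sigma_{t_1})-\operatorname{tr}g(\Sigma_{t_2}).\tag{S3}$$

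*Conditions 2 and 3 of Theorem 1 are equivalent.*

*Proof.* For any $C^1$ function $g$, equation (4) gives

$$\tfrac{d}{dt}\operatorname{tr}g(\Sigma)=-2\operatorname{tr}\big(g'(\Sigma)m(\Sigma)\Sigma H\big).$$

This proves (S3). Taking $g(u)=u$ shows that $\operatorname{tr}\Sigma$ is nonincreasing. Taking $g=\log$ shows that $\log\det\Sigma$ decreases at a bounded rate. The solution therefore exists for all time.

The choice $g(u)=u$ also shows that $\operatorname{tr}(M\Sigma H)$ is integrable. Along some sequence of times tending to infinity, $\Sigma_t$ thus converges to a matrix $\bar\Sigma$ with $\operatorname{tr}(m(\bar\Sigma)\bar\Sigma H)=0$. Since $m>0$ on $(0,\infty)$, it follows that $\operatorname{tr}(\bar\Sigma H)=0$. Moreover,

$$\tfrac d{dt}\operatorname{tr}(H\Sigma)=-2\operatorname{tr}(HMH\Sigma)\le0.$$

Hence $\operatorname{tr}(H\Sigma_t)=\operatorname{tr}(F_t^\top KF_t)\to0$.

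By interlacing, the $N$ smallest eigenvalues of $\Sigma_t$ tend to zero, while the others stay in $[c,\Lambda]$. So (S3) is bounded as $t_2\to\infty$ exactly when $g(0+)>-\infty$. ∎

Define the divided difference

$$\phi_s(u)=\frac{m(u)-m(s)}{u-s},\qquad\phi_s(s)=m'(s).$$

Under Assumption 1, it is jointly continuous on $(s,u)\in[c,\Lambda]\times[0,\Lambda]$. Let $L$ bound its absolute value there.

**Lemma S2.** *If $\Sigma_{22}v=sv$, then*

$$v^\top M_{21}=v^\top\Sigma_{21}\,[\phi_s(\Sigma)]_{11}.\tag{S4}$$

*Consequently,*

$$\|\dot R\|_{\mathrm F}\le L\,\|K\|\,\|F\|^2\,\|R\|_{\mathrm F}.\tag{S5}$$

*Proof.* Multiply $M-m(s)I=(\Sigma-sI)\phi_s(\Sigma)$ on the left by $(0,v^\top)$. Since $(0,v^\top)(\Sigma-sI)=(v^\top\Sigma_{21},0)$, the first block is (S4). Summing squared norms over an orthonormal eigenbasis of $\Sigma_{22}$ gives $\|M_{21}\|_{\mathrm F}\le L\|RF^\top\|_{\mathrm F}$. Now apply (S2). ∎

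### S1.1 Calibrated Geometries (Proof of Proposition 1)

The inverse metric is a positive definite operator on pairs consisting of a vector and a symmetric matrix. By translation invariance, it does not depend on $\mu$. The map $w\mapsto-w$ negates the first component and fixes the second, so the operator is block diagonal. The flow therefore has the form

$$\dot\mu=-M(\Sigma)H(\mu-w_*),\qquad\dot\Sigma=-\mathcal L_\Sigma[H],$$

where $M(\Sigma)\succ0$, the map $\mathcal L_\Sigma$ is linear, and $M(O\Sigma O^\top)=OM(\Sigma)O^\top$ for orthogonal $O$. Differentiating (2) at $t=0$ gives $\mathcal L_\Sigma[H]=MH\Sigma+\Sigma HM$.

If $\Sigma$ is diagonal, invariance under sign changes shows that $M(\Sigma)$ is diagonal. By locality, its $i$th entry depends only on $\Sigma_{ii}$. By permutation invariance, this dependence is the same function $m$ for every $i$. Thus $M(\Sigma)=m(\Sigma)$.

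Conversely, in an eigenbasis of $\Sigma$, the map $H\mapsto m(\Sigma)H\Sigma+\Sigma Hm(\Sigma)$ multiplies $H_{ij}$ by $m(\lambda_i)\lambda_j+\lambda_im(\lambda_j)>0$. So (4) is the gradient flow of a geometry, which is invariant and local. Calibration follows from (S1). ∎

### S1.2 The Bayesian Limit (Proof of Theorem 1)

**Finite integral.** Suppose that $\int_0^1du/m<\infty$. Lemma S1 gives $\int_0^\infty\|F_t\|^2dt<\infty$. By (S5) and Grönwall's inequality, $R_t$ is bounded and $\dot R$ is integrable. Hence $R_t$ converges. The same inequality gives

$$\|R_\infty\|_{\mathrm F}\ge\|R_0\|_{\mathrm F}\exp\Big(-L\|K\|\int_0^\infty\|F_t\|^2dt\Big),$$

and shows that $R_t\equiv0$ if $R_0=0$. Thus $R_\infty=0$ exactly when $R_0=0$, that is, when $\Sigma_0V\subseteq V$.

**Infinite integral.** Suppose that $\int_0^1du/m=\infty$, which forces $m(0)=0$. Since $F_t\to0$ and $R_t$ is bounded, $\Sigma_t-(0\oplus\Sigma_{22})\to0$. The map $(s,\Sigma)\mapsto\phi_s(\Sigma)$ is uniformly continuous for $s\in[c,\Lambda]$ and $0\preceq\Sigma\preceq\Lambda I$. Therefore

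$$[\phi_s(\Sigma_t)]_{11}\longrightarrow\phi_s(0)I=\frac{m(s)}sI\qquad\text{uniformly in }s\in[c,\Lambda],$$

and $m(s)/s$ is bounded below by a positive constant on this interval.

Let $(s_j,v_j)$ be orthonormal eigenpairs of $\Sigma_{22}$. Put $z_j=FR^\top v_j$ and $\lambda(t)=\lambda_{\min}(\Sigma_t)$. By (S2) and (S4), there is $\gamma>0$ such that, for all large $t$,

$$\tfrac12\tfrac d{dt}\|R\|_{\mathrm F}^2=-\sum_jz_j^\top[\phi_{s_j}(\Sigma)]_{11}Kz_j\le-\gamma\|FR^\top\|_{\mathrm F}^2\le-\gamma\lambda(t)\|R\|_{\mathrm F}^2.\tag{S6}$$

The last step uses that $F$ is square and $FF^\top\succeq\lambda I$.

The function $\lambda$ is locally Lipschitz and tends to zero. Wherever it is differentiable, a corresponding unit eigenvector $v$ gives

$$\dot\lambda=v^\top\dot\Sigma v=-2\lambda m(\lambda)\,v^\top Hv\ge-2\|H\|\lambda m(\lambda).$$

It follows that

$$2\|H\|\int_0^T\lambda(t)\,dt\ge\int_{\lambda(T)}^{\lambda(0)}\frac{du}{m(u)}\longrightarrow\infty.$$

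Together with (S6), this shows that $R_t\to0$.

**Identification of the limit.** In both cases $B_t=S_tS_0^{-1}$ converges and $XB_\infty=0$. By (S1), the flow converges to a Gaussian on $A$ with covariance $0\oplus(C+R_\infty R_\infty^\top)$. If $R_\infty\ne0$, this is not the posterior covariance. If $R_\infty=0$, then $B_\infty$ annihilates the first block column of $S_0$, whose range is $\Sigma_0V^\perp$. Since $B_\infty$ also fixes $V$, it is the projection in (3) with $Q=\Sigma_0$, and $q_\infty$ is the posterior. Lemma S1 supplies the equivalence with condition 3. ∎

### S1.3 Existence of an Implicit Regularizer (Proof of Theorem 2)

Case (a) follows from Theorem 1.

**Square-root preconditioners.** Constant factors in $m$ only rescale time. If $m=1$, then $B_t=e^{-tH}$ converges to the orthogonal projection onto $V$.

Now let $M=(\Sigma+\tau^2I)^{1/2}$ with $\tau\ge0$. The equation $\dot MM+M\dot M=\dot\Sigma$ determines $\dot M$ uniquely. Substituting $\Sigma=M^2-\tau^2I$ in (4) shows that its solution is

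$$\dot M=-MHM+\tau^2H.$$

Set $G=(M+\tau I)^{-1}=Q_\tau(\Sigma)^{-1}$, so that $GM=I-\tau G$. Then

$$\dot G=H-\tau GH-\tau HG,\qquad\tfrac d{dt}(GB)=-\tau H\,GB.$$

Solving the second equation gives

$$B_t\,Q_\tau(\Sigma_0)=Q_\tau(\Sigma_t)\,e^{-\tau tH}.$$

Apply this to $x\in V^\perp$. For $\tau>0$, the right side tends to zero because $Q_\tau(\Sigma_t)$ is bounded. For $\tau=0$, its squared norm is $x^\top\Sigma_tx\to0$. Hence $B_\infty$ annihilates $Q_\tau(\Sigma_0)V^\perp$ and fixes $V$. This proves the limit in (b).

In cases (a) and (b), the limit depends on the data only through $A$, so (c) fails. It remains to assume that $\int_0^1du/m<\infty$ and that (c) fails, and to deduce that $m^2$ is affine.

**Reduction to three dimensions.** Block diagonal priors and inputs give block diagonal flows. A pair of datasets as in (c) for $(N,P)=(2,3)$ can therefore be padded with independent coordinates to any $2\le N<P$. So we may assume that, for $(N,P)=(2,3)$, the limit depends only on $p$ and $A$.

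Take $y=0$ and $X=(K^{1/2},0)$ for an arbitrary $2\times2$ matrix $K\succ0$. Since $\mu_\infty=B_\infty\mu_0$ for every $\mu_0$, the matrix $B_\infty$ does not depend on $K$. Neither does $R_\infty$.

Choose $C=1$, and write $r=R^\top\in\mathbb R^2$ and $\phi=\phi_1$. By (S2) and (S4),

$$\dot r=-Jr,\qquad J=F^\top K\,[\phi_{1+\|r\|^2}(\Sigma)]_{11}\,F.$$

**Linearization.** Fix an invertible $F_0$ and a unit vector $\rho$. Start from $r_0=\epsilon\rho$ with $\epsilon\in[0,1]$, and mark the solution by a superscript $\epsilon$. For $\epsilon=0$ we have $r\equiv0$ and

$$\dot F=-m(FF^\top)KF,\qquad J^0=F^\top K\phi(FF^\top)F.$$

By continuous dependence, $J^\epsilon\to J^0$ uniformly on bounded time intervals.

To control the tails, note that $\|J^\epsilon_t\|\le L'\operatorname{tr}(H\Sigma^\epsilon_t)$ with $L'$ independent of $\epsilon$. Let $g(u)=\int_0^u1/m$. The largest eigenvalue of $\Sigma_t^\epsilon$ is always at least $1$, so (S3) gives

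$$2\int_T^\infty\operatorname{tr}(H\Sigma_t^\epsilon)\,dt\le\operatorname{tr}g(\Sigma_T^\epsilon)-g(1).$$

As $\epsilon\to0$, the right side tends to $\operatorname{tr}g(F_TF_T^\top)$, which tends to zero as $T\to\infty$. Thus $J^\epsilon\to J^0$ in $L^1(0,\infty)$. Grönwall's inequality now yields

$$r_\infty^\epsilon/\epsilon\to Y_\infty\rho,\qquad\text{where }\dot Y=-J^0Y,\quad Y_0=I.$$

Consequently, $\Psi(F_0):=Y_\infty$ does not depend on $K$.

**Comparing two datasets.** First take $K=I$. The singular vectors of $F_t$ are then constant, and each squared singular value $a$ solves $\dot a=-2am(a)$. The eigenvalues of $J^0$ are $a\phi(a)$, with the right singular vectors as eigenvectors. Changing variables from $t$ to $a$ gives

$$\Psi(F)=\psi(F^\top F),\qquad\psi(a)=\exp\Big(-\int_0^a\frac{\phi(u)}{2m(u)}\,du\Big)>0.$$

Now take any $K$ with $K_{12}\ne0$. Restarting the flow at time $t$ shows that $\Psi(F_t)Y_t=\Psi(F_0)$. Therefore

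$$\tfrac d{dt}\psi(F_t^\top F_t)\big|_{t=0}=\psi(F_0^\top F_0)\,F_0^\top K\phi(F_0F_0^\top)F_0.$$

The left side is symmetric. For $F_0=\operatorname{diag}(\sqrt a,\sqrt b)$, symmetry of the right side means that $\psi(a)\phi(b)=\psi(b)\phi(a)$. Since $a,b>0$ are arbitrary, $\phi$ is a constant multiple of $\psi$.

**Solving for $m$.** If the multiple is zero, $m$ is constant. Otherwise $h=1/\phi$ is $C^1$, and the formula for $\psi$ gives $h'=1/(2m)$. By the definition of $\phi$,

$$u-1=h(u)\big(m(u)-m(1)\big).$$

Differentiating gives $hm'=(m+m(1))/(2m)=(m+m(1))h'$. So $h/(m+m(1))$ is a nonzero constant, and $u-1$ is a nonzero multiple of $m(u)^2-m(1)^2$. Thus $m^2$ is affine. Since it is positive on $(0,\infty)$, $m$ has the form in (b).

The final claim of the theorem follows from Section 3.1 in cases (a) and (b), and from the uniqueness required in (1) in case (c). ∎

## S2 Classification of Update Rules (Proof of Theorem 3)

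### S2.1 Preliminaries

We use the fundamental theorem of projective geometry [20, Chapter II]: a bijection of a real projective space of dimension at least two that maps lines onto lines is induced by an invertible linear map, unique up to a scalar. The following lemma supplies injectivity. Collinearity-preserving maps are studied in much greater generality in [21].

**Lemma S3.** *Let $h$ be a continuous map between real projective planes that maps each line into a line. If its image is not contained in a line, then $h$ is injective.*

*Proof.* Suppose that $h(a)=h(b)$ with $a\ne b$. There is a point $z$ off the line $ab$ with $h(z)\ne h(a)$, since otherwise the image would lie in a line. Both $az$ and $bz$ map into the line $k$ through $h(a)$ and $h(z)$.

The set $\Omega=\{o:h(o)\notin k\}$ is open, nonempty and disjoint from $az\cup bz$. A line that meets $\Omega$ maps into a line other than $k$. Its intersections with $az$ and $bz$ therefore have the same image.

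Fix $o\in\Omega$ and $s\in az\setminus\{z\}$, and let $s'$ be the intersection of $so$ with $bz$. Then $s'\notin az$. For $\tilde s\in az$ near $s$, the line $\tilde ss'$ still meets $\Omega$, so $h(\tilde s)=h(s')$. Hence $h$ is locally constant on the connected set $az\setminus\{z\}$. Continuity gives $h(z)=h(a)$, a contradiction. ∎

Let $U$ satisfy the axioms. By translation equivariance, it suffices to consider $p=\mathcal N(0,\Sigma)$. Let $E=\operatorname{range}\Sigma$, and take all subspaces and orthogonal complements within $E$. Write $T_{\Sigma,V}(w)=e_p(w,V)$, abbreviated to $T_V(w)$, and let $\Sigma^V$ be the updated covariance.

The map $T_V$ takes values in $V$. Equivariance under $w\mapsto-w$ gives $T_V(0)=0$. Since the update depends only on $w+V$,

$$T_V(w+v)=T_V(w)+v\qquad(v\in V).\tag{S7}$$

For nonzero $v\in V$, the continuous function $v^\top T_V$ is thus not identically zero. By calibration, $\Sigma^V$ has range $V$. Coherence therefore applies to every $V'\subseteq V$ and gives $T_{V'}=T_{\Sigma^V,V'}\circ T_V$. As $T_V$ is the identity on $V$,

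$$T_{\Sigma^V,V'}=T_{V'}|_V,\qquad T_{V'}=T_{V'}\circ T_V.\tag{S8}$$

Finally, suppose that $\Sigma V\subseteq V$. The reflection that negates $V$ preserves both $p$ and $w+V$, so it fixes the updated mean. Hence

$$\Sigma V\subseteq V\quad\Longrightarrow\quad T_V\text{ is the orthogonal projection }\operatorname{pr}_V.\tag{S9}$$

### S2.2 Necessity

If $\dim E\le1$, then (S9) determines the rule. In Steps 1 and 2 we first assume $\dim E\ge3$.

**Step 1: The error maps are linear.** For a unit vector $u$, write $T_{\mathbb Ru}(w)=t_u(w)u$. Let $\dim V\ge2$, and let $u,v\in V$ be orthonormal eigenvectors of $\Sigma^V$. By (S8) and (S9), $t_u(w)=u^\top T_V(w)$. In particular,

$$t_u(w+\alpha u+\beta v)=t_u(w)+\alpha.\tag{S10}$$

Fix $w,z\in E$. For small $\epsilon>0$, put $V_\epsilon=\operatorname{span}(u,v+\epsilon z)$ and write

$$T_{V_\epsilon}(w)=\alpha_\epsilon u+\beta_\epsilon(v+\epsilon z).$$

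By continuity, $\beta_\epsilon$ stays bounded as $\epsilon\to0$. Using $t_u=t_u\circ T_{V_\epsilon}$ together with (S7) and (S10), we obtain

$$\begin{aligned}t_u(w)&=\alpha_\epsilon+t_u(\epsilon\beta_\epsilon z),\\ t_u(w+z)&=t_u\big(w+\epsilon^{-1}(v+\epsilon z)\big)=\alpha_\epsilon+t_u\big((1+\epsilon\beta_\epsilon)z\big).\end{aligned}$$

Subtracting and letting $\epsilon\to0$ gives $t_u(w+z)=t_u(w)+t_u(z)$. Being continuous, $t_u$ is linear. Letting $u$ run through an eigenbasis of $\Sigma^V$ in $V$ shows that $T_V$ is linear.

Now let $u\in E$ be any unit vector. Hyperplanes $V$ of $E$ have dimension at least two, so their maps $T_V$ are linear. Let $Z$ be the span of $\ker T_V$ over all hyperplanes $V\ni u$. By (S8), $t_u$ is invariant under translation by $Z$. If some $x\ne0$ were orthogonal to $Z+\mathbb Ru$, then $V=x^\perp$ would contain $\ker T_V$, which is impossible for a projection onto $V$. Hence $E=Z+\mathbb Ru$ and $t_u(z+\alpha u)=\alpha$ for $z\in Z$. So $t_u$ is linear as well.

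**Step 2: The error maps are orthogonal projections for one inner product.** Define a map on the projective space of $E$ by

$$h([x])=\ker T_{x^\perp}=[\,x-T_{x^\perp}x\,].$$

It is continuous, and $h([x])$ is never orthogonal to $x$. If $x$ lies in a subspace $L$, then (S8) gives $h([x])\subseteq\ker T_{L^\perp}$, a space of dimension $\dim L$. In fact,

$$\operatorname{span}\{h([x]):0\ne x\in L\}=\ker T_{L^\perp},\tag{S11}$$

since a smaller span would be orthogonal to some nonzero $x\in L$.

By (S11), Lemma S3 applies on every three-dimensional $L$. So $h$ is injective. By invariance of domain, a continuous injection between closed connected manifolds of equal dimension is onto. Hence $h$ is a bijection and maps lines onto lines. The fundamental theorem gives $h([x])=[Qx]$ for an invertible $Q$. Since $x^\top Qx\ne0$ on the connected set $E\setminus\{0\}$, we may choose the sign so that $x^\top Qx>0$.

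If an orthogonal map $O$ of $E$ commutes with $\Sigma$, equivariance shows that $OQO^\top$ is a multiple of $Q$. Comparing traces gives $OQO^\top=Q$. Taking sign changes for $O$ shows that $Q$ is diagonal in every orthonormal eigenbasis of $\Sigma$. It is therefore positive definite, commutes with $\Sigma$, and is scalar on each eigenspace. By (S11), $\ker T_V=QV^\perp$. Thus $T_V$ is the orthogonal projection for the inner product $G=Q^{-1}$.

The same conclusions hold when $\dim E=2$. To see this, choose a unit vector $e\in\mathbb R^P$ orthogonal to $E$. By (S9), $(\Sigma+ee^\top)^E=\Sigma$, and by (S8) we may restrict the inner product of $\Sigma+ee^\top$ to $E$. In every rank, $G$ is unique up to a positive factor, because the rule determines its orthogonality relation.

**Step 3: A quadratic relation.** Put $\Gamma=G\Sigma G$. Write $G_V$ and $\Gamma_V$ for the compressions of $G$ and $\Gamma$ to $V$. Then $T_V=G_V^{-1}\operatorname{pr}_VG$, and calibration gives

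$$\Sigma^V=G_V^{-1}\Gamma_VG_V^{-1}.\tag{S12}$$

By (S8), $G_V$ is the inner product associated with $\Sigma^V$. By Step 2 it commutes with $\Sigma^V$, and hence with $\Gamma_V$.

We claim that $I,G,\Gamma$ are linearly dependent. All three are diagonal in an eigenbasis $(e_i)$ of $\Sigma$, which settles the case of rank two. In higher rank, choose distinct indices $i,j,k$ and let

$$V=\operatorname{span}(e_i-e_j,\ e_i-e_k).$$

The compressions of $I,G,\Gamma$ to this plane are commuting symmetric $2\times2$ matrices, so they are linearly dependent. Some nontrivial combination $\operatorname{diag}(d)$ of $I,G,\Gamma$ therefore vanishes as a quadratic form on $V$. Evaluating it on the three differences of $e_i,e_j,e_k$ gives

$$d_i+d_j=d_i+d_k=d_j+d_k=0,$$

so $d_i=d_j=d_k=0$. Thus every $3\times3$ minor of the matrix formed by the three diagonals vanishes, which proves the claim. Multiplying the dependence by $Q^2$ yields

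$$aQ^2+bQ+c\Sigma=0,\qquad(a,b,c)\ne0.\tag{S13}$$

**Step 4: The relation is the same for all priors.** Suppose that $\Sigma$ is not scalar on $E$. If $Q$ is scalar, say that $\Sigma$ has type $\infty$. Otherwise $Q$ and $Q^2$ are linearly independent, and (S13) gives

$$\Sigma=\alpha Q+\beta Q^2$$

for a unique pair $(\alpha,\beta)$. The type of $\Sigma$ is then this pair modulo $(\alpha,\beta)\sim(s\alpha,s^2\beta)$ for $s>0$, which accounts for rescaling $Q$.

Let $V$ be spanned by two eigenvectors with different eigenvalues. By (S9), $\Sigma^V=\Sigma|_V$, and its associated matrix is $Q|_V$. If $Q$ is scalar, so is $Q|_V$. Otherwise the quadratic relation restricts to $V$, and $Q|_V$ is nonscalar because $\Sigma|_V$ is. In both cases, $\Sigma^V$ has the same type as $\Sigma$.

By equivariance, the type of a rank-two covariance depends only on its pair of eigenvalues. Two pairs that share one eigenvalue occur in a common rank-three covariance, so they have the same type. Any two pairs are linked by a chain of such overlaps. Hence all nonscalar covariances, of every rank, have the same type.

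**Step 5: Identification of the rule.** Type $\infty$ gives $Q\propto Q_\infty(\Sigma)$. For type $(\alpha,\beta)$, every $\lambda>0$ must equal $\alpha q+\beta q^2$ for some $q>0$. So either $\beta=0<\alpha$, or $\beta>0$. The first case gives $Q\propto\Sigma$. In the second, rescale to $(\alpha,\beta)=(-2\tau,1)$. The equation $\lambda=q^2-2\tau q$ has the single positive root

$$q=\sqrt{\lambda+\tau^2}+\tau,$$

so $Q=Q_\tau(\Sigma)$. If $\Sigma$ is scalar on $E$, then $Q$ is scalar by Step 2 and is proportional to every $Q_\tau(\Sigma)$. The error maps determine the means and, by calibration, the covariances. Thus $U=U_\tau$.

### S2.3 Sufficiency, Uniqueness and Scaling

Each $U_\tau$ is equivariant and continuous. It is calibrated because its error is a linear projection of $w-\mu$, and its covariance is the covariance of that projection.

For coherence, let $G=Q_\tau(\Sigma)^{-1}$. If $\tau$ is finite, then $\Gamma=I-2\tau G$, and (S12) gives

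$$\Sigma^V=G_V^{-2}-2\tau G_V^{-1}.$$

Uniqueness of the positive root yields $Q_\tau(\Sigma^V)=G_V^{-1}$. The same identity holds for $\tau=-\infty$, where $\Gamma=G$, and for $\tau=\infty$, where $G=I$. A second update therefore uses the restriction of the original inner product. Orthogonal projections onto nested affine subspaces compose to the projection onto the smaller one, which proves coherence.

Different values of $\tau$ have different types, so $\tau$ is unique. Finally, $Q_\tau(s^2\Sigma)\propto Q_{\tau/s}(\Sigma)$. Hence $U_\tau$ commutes with all dilations exactly when $\tau/s=\tau$ for all $s>0$, that is, when $\tau\in\{-\infty,0,\infty\}$. ∎

## S3 Excess Error (Proof of Proposition 2)

We follow the standard argument for matrix Kantorovich inequalities [22]. Choose a basis matrix $Z$ of $V$ such that $Y=\Sigma_0^{-1/2}Z$ has orthonormal columns. Let $D=Q_\tau(\Sigma_0)^{-1}\Sigma_0$, with extreme eigenvalues $a\le b$, and put $D_j=Y^\top D^jY$. The covariance of $U_\tau(p,A)$ is

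$$ZD_1^{-1}D_2D_1^{-1}Z^\top,$$

and the Bayesian covariance is $ZZ^\top$. We have

$$D_1^2\preceq D_2\preceq(a+b)D_1-abI\preceq\frac{(a+b)^2}{4ab}D_1^2.$$

These inequalities follow, in order, from $YY^\top\preceq I$, from $(D-aI)(bI-D)\succeq0$, and from $((a+b)D_1-2abI)^2\succeq0$. Since $k=b/a$, they give both bounds.

For equality, let $Y$ be a unit vector in the span of the extreme eigenvectors of $D$ with $Y^\top DY=2ab/(a+b)$. The last two inequalities are then equalities. Choose a dataset with $V=\operatorname{span}(\Sigma_0^{1/2}Y)$ and any test input not orthogonal to $V$. ∎
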